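\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\poly}{\mathrm{poly}}

\title{Tight Bounds for LP-Type Problems in the Gossip Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study LP-type problems of combinatorial dimension $d$ whose elements are scattered over $n$ anonymous nodes that can only contact random nodes. For $O(n\log n)$ elements, Hinnenthal, Scheideler and Struijs solve such problems in $O(d\log n)$ rounds with communication work $O(d^2+\log n)$ per node and round. We achieve the same runtime with work $d$, for any polynomial number of elements. In constant dimension, one push or pull of $O(\log n)$ bits per node and round therefore suffices for logarithmic time. More generally, work $W$ with $d\le W\le n^{1/10}$ gives $O(d\log n/\log(1+W/d))$ rounds. We also prove that every gossip algorithm needs $\Omega(d\log n/\log(1+W))$ rounds, even for linear programs. The two bounds match if $d$ is constant or $W\ge d^{1+\epsilon}$.
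\end{abstract}

\section{Introduction}

\subsection{LP-type problems}

An \emph{LP-type problem}, in the sense of Sharir and Welzl \cite{SW92}, consists of a finite set $H$ and a function $f$ from the subsets of $H$ to a totally ordered set. We say that $h\in H$ \emph{violates} $G\subseteq H$ if $f(G)<f(G\cup\{h\})$. Two axioms must hold for all $F\subseteq G\subseteq H$:
\begin{itemize}
\item {\bf Monotonicity:} $f(F)\le f(G)$.
\item {\bf Locality:} If $f(F)=f(G)$, then every element that violates $G$ also violates $F$.
\end{itemize}
A set is a \emph{basis} if all its proper subsets have a smaller value, and it is \emph{optimal} if its value is $f(H)$. The \emph{dimension} of $(H,f)$ is the size of a largest basis. Throughout, $d\ge 1$ is an upper bound on the dimension, and the task is to find an optimal basis.

The standard example is linear programming, where $H$ is a set of linear inequalities and $f(G)$ is the lexicographically smallest nonnegative point that satisfies $G$. For a feasible program, the dimension is at most the number of variables. Another example is the smallest ball enclosing a set of points.

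We make no non-degeneracy assumption, so we need a rule for choosing among bases. Order the elements of $H$ by their encodings, and order the subsets of $H$ lexicographically by their characteristic vectors. Let $B(S)$ be the first subset of $S$ with value $f(S)$. Every set precedes its proper supersets, so $B(S)$ is a basis. The following facts are standard.

\begin{lemma}\label{lem:basic}
Let $S\subseteq H$ and let $B^*$ be an optimal basis.
\begin{enumerate}
\item[(a)] $S$ and $B(S)$ are violated by the same elements.
\item[(b)] If $f(S)<f(H)$, then some element of $B^*$ violates $S$.
\item[(c)] If $g\notin B(S)$, then $B(S\setminus\{g\})=B(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
One direction of (a) is locality, and the other follows from monotonicity. For (b), suppose that no element of $B^*$ violates $S$, and add these elements to $S$ one by one. By locality the value never changes, so $f(S)=f(S\cup B^*)=f(H)$. For (c), monotonicity gives $f(S\setminus\{g\})=f(S)$, and $B(S)$ is still the first subset with this value.
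\end{proof}

Clarkson's algorithm \cite{Cla95} maintains a multiset of elements. It repeatedly draws a random sample and, if the sample has few violators, duplicates them. By Lemma~\ref{lem:basic}(b), the number of copies of the elements of $B^*$ grows exponentially until the sample is optimal. The next lemma explains why a sample usually has few violators. When $f$ is applied to a set of copies, it is applied to the underlying elements.

\begin{lemma}[\cite{Cla95,GW01}]\label{lem:sampling}
Let $D$ be a finite set of copies of elements of $H$, and let $R$ contain each copy independently with probability $1/n$. Then the expected number of copies in $D$ that violate $R$ is at most $dn$.
\end{lemma}
\begin{proof}
A copy $b$ that violates $R$ is not in $R$, so it violates $R\setminus\{b\}$. The latter event is independent of whether $b\in R$. Hence
\[
\Pr[b\text{ violates }R]\le n\cdot\Pr[b\in R\text{ and }f(R\setminus\{b\})<f(R)].
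\]
Every $R$ contains a set of at most $d$ copies with value $f(R)$, and removing any other copy does not change the value. Summing over $b$ gives the claim.
\end{proof}

\subsection{Network Model}

We use the gossip model of \cite{HSS19}. There is a set $V$ of $n$ anonymous nodes, which proceed in synchronous rounds. A \emph{push} delivers a message to a uniformly random node, and a \emph{pull} fetches a message from a uniformly random node. All these choices are independent.

A \emph{word} has $O(\log n)$ bits and can hold an element of $H$. The \emph{work} of a node in a round is the number of words that it pushes or pulls, where every operation counts at least once. Our only messages of more than one word are bases. Both LP-type algorithms in \cite{HSS19} also send an entire basis to one node, and Section~3.1 of that paper likewise charges $O(d)$ work for this. For constant $d$, a basis is an ordinary message of $O(\log n)$ bits.

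As in \cite{HSS19}, each element of $H$ starts at an independent, uniformly random node. The nodes know $f$, $d$ and a constant-factor estimate of $\log n$, but not $|H|$. We write \emph{w.h.p.} for a probability of at least $1-n^{-c}$, where the constant $c$ can be chosen freely at the expense of the constants in the algorithm. We assume that $n$ is sufficiently large, and $\log$ denotes the binary logarithm.

\subsection{Related Work}

The closest work is by Hinnenthal, Scheideler and Struijs \cite{HSS19}, who brought Clarkson's method to the gossip model. For $|H|=O(n\log n)$, their Low-Load Clarkson Algorithm takes $O(d\log n)$ rounds with work $O(d^2+\log n)$. For larger $|H|=\poly(n)$, their High-Load Clarkson Algorithm takes $O(d\log n)$ rounds with work $O(d\log n)$, or $O(d\log n/\log\log n)$ rounds with work $O(d\log^{1+\epsilon}n)$. They also note that, with polylogarithmic work, merely spreading an element takes $\Omega(\log n/\log\log n)$ rounds. We know of no later improvement of these bounds, and of no lower bound in this model that grows with $d$. Logarithmic time with one short message per node and round was known for other tasks, such as rumor spreading \cite{KSSV00}, approximate sums \cite{KDG03} and exact quantiles \cite{HMS18}.

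LP-type problems have been studied in several other parallel and distributed models. Speeding up Clarkson's algorithm by making more than two copies of each violator is an established idea. It appears in the PRAM algorithm of Alon and Megiddo \cite{AM94}, in \cite{HSS19}, and in the streaming, coordinator and MPC algorithms of Assadi, Karpov and Zhang \cite{AKZ19}. The last paper also proves trade-offs between rounds and communication for linear programs with two variables. Vempala, Wang and Woodruff \cite{VWW20} study the total communication needed for linear programming. In the constraints consensus algorithm of Notarstefano and Bullo \cite{NB11}, neighbors in a given network repeatedly merge their bases. They prove convergence and conjecture that the average runtime is linear in the diameter.

Our lower bound adapts the round-by-round analysis of pointer chasing due to Nisan and Wigderson \cite{NW93}. Nanongkai, Das Sarma and Pandurangan \cite{NDP11} used pointer chasing on a specially designed network to make the diameter a multiplicative factor in a lower bound. We obtain a similar effect for random contacts and randomly placed inputs. Communication lower bounds for randomly placed pointers were proved by Chakrabarti, Cormode and McGregor \cite{CCM08}.

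\subsection{Our Results}

In Section~\ref{sec:upper}, we present one algorithm for all loads and prove the following theorem.

\begin{theorem}\label{th:upper}
Let $d\le W\le n^{1/10}$. For any LP-type problem $(H,f)$ of dimension at most $d$ with $|H|\le\poly(n)$, the Throttled Clarkson Algorithm stops after
\[
O\left(\frac{d\log n}{\log(1+W/d)}\right)
\]
rounds, and w.h.p.\ every node outputs an optimal basis. The work of a node in a round never exceeds $W$. For constant $d$, the algorithm can be run in $O(\log n)$ rounds with a single push or pull of $O(\log n)$ bits per node and round.
\end{theorem}

In Section~\ref{sec:lower}, we show that the product of $d$ and the broadcast time cannot be avoided. The bound does not restrict how information is encoded or how much the nodes compute.

\begin{theorem}\label{th:lower}
Let $1\le d,W\le n^{1/10}$. There is a family of linear programs with at most $d$ variables and $O(nd^4W^2\log^2n)$ constraints, each described by $O(\log n)$ bits, on which every gossip algorithm with work at most $W$ needs
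\[
\Omega\left(\frac{d\log n}{\log(1+W)}\right)
\]
rounds until all nodes know $f(H)$ with probability at least $1/2$. This holds even if the nodes have IDs, know $n$ and share random bits.
\end{theorem}

For problems of polynomial size, the round complexity is therefore $\Theta(d\log n/\log(1+W))$ whenever $d^{1+\epsilon}\le W\le n^{1/10}$ for a constant $\epsilon>0$. For smaller $W\ge d$, the bounds differ by a factor of at most $O(1+\log d)$. Table~\ref{tab:results} lists three special cases.

\begin{table}[ht]
\centering
\small
\begin{tabular}{llll}
\hline
 & $|H|$ & rounds & work per round\\
\hline
Low-Load \cite{HSS19} & $O(n\log n)$ & $O(d\log n)$ & $O(d^2+\log n)$\\
High-Load \cite{HSS19} & $\omega(n\log n)$, $\poly(n)$ & $O(d\log n)$ & $O(d\log n)$\\
Accelerated \cite{HSS19} & $\omega(n\log n)$, $\poly(n)$ & $O(d\log n/\log\log n)$ & $O(d\log^{1+\epsilon}n)$\\
\hline
Theorem~\ref{th:upper} & $\le\poly(n)$ & $O(d\log n)$ & $d$\\
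Theorem~\ref{th:upper} & $\le\poly(n)$ & $O(d\log n/\log\log n)$ & $d\log^{\epsilon}n$\\
Theorems~\ref{th:upper}, \ref{th:lower} & $\le\poly(n)$ & $\Theta(d\log n/\log(d+\log n))$ & $d^2+\log n$\\
\hline
\end{tabular}
\caption{Previous and new bounds. The new bounds assume that the work is at most $n^{1/10}$.}
\label{tab:results}
\end{table}

Our starting point is the High-Load Clarkson Algorithm, in which a node tests its elements against the basis of a random node and pushes all violators. We put a limit of $O(d)$ on the number of violators pushed per test. The difficulty is that an element of the optimal basis may exist at only one node, where other violators might keep it from being sent. The bases tested there depend on what that node has sent before, so we cannot treat them as independent of its contents.

Two further changes resolve this. First, a node forwards an element only once, unless it receives the element again. Second, the nodes deliberately discard a polynomially small fraction of what they receive. A copy that has not yet been forwarded has had no effect on the execution, so it might as well have been discarded. We can therefore bound the number of competing violators at a given node by the number of discarded violators in the whole network, which is easy to control.

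\section{Throttled Clarkson Algorithm}\label{sec:upper}

By scaling their estimate, the nodes know a number $\ell\le\log n$ with $\ell=\Omega(\log n)$. For a sufficiently large constant $\alpha$, let
\[
C=\max\left\{128,\left\lceil\sqrt{W/d}\,\right\rceil\right\},\qquad
k=105d,\qquad
\delta=\frac{2^{-\ell/2}}{d},\qquad
T=\left\lceil\frac{\alpha d\ell}{\log C}\right\rceil .
\]
Then $\delta n\ge n^{2/5}$, $d\delta=n^{-\Omega(1)}$, $CT\ge\alpha\ell$ and $T=O(d\log n/\log(1+W/d))$.

Each node $v$ stores the set $S_v$ of all elements it has accepted and a subset $F_v\subseteq S_v$ of \emph{fresh} elements. Both are sets rather than multisets. To \emph{forward} an element means to remove it from $F_v$ and to push it $C$ times. Algorithm~\ref{alg:throttled} describes one \emph{run}. The complete algorithm consists of a constant number of runs and a final phase, which are described in Section~\ref{sec:termination}.

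\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State $S_v:=$ the input elements of $v$, each left out independently with probability $\delta$
\State $F_v:=S_v$
\For{$t=1,\dots,T$}
  \State $B_v:=B(S_v)$; forward all elements of $B_v\cap F_v$ \label{line:basis}
  \For{$i=1,\dots,C$} \Comment{the $i$th \emph{test} of $v$}
    \State {\bf pull} the basis $B_u$ of a random node $u$
    \State forward the first $k$ elements of $F_v$ that violate $B_u$ (all of them if there are fewer)
  \EndFor
  \ForAll{copies of elements $g$ pushed to $v$ in this iteration}
    \State with probability $1-\delta$, add $g$ to both $S_v$ and $F_v$
  \EndFor
\EndFor
\end{algorithmic}
\caption{One run of the Throttled Clarkson Algorithm for node $v$.}
\label{alg:throttled}
\end{algorithm}

An iteration costs a node at most $Cd+C(d+Ck)=O(W)$ work, and no operation costs more than $d\le W$. Hence an iteration fits into $O(1)$ rounds of work at most $W$, with the pulls scheduled before the pushes. If $W=d$ is a constant, an iteration has $O(1)$ operations, and they can be executed one per round.

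For the analysis, we arrange the steps of an iteration in a fixed sequence. First all nodes execute line~\ref{line:basis}, then the $Cn$ tests take place one after the other, and finally the pushed copies arrive. We number the copies of each element $g$ in the order of their creation, starting with the original. Let $\omega(g,j)$ be the node that accepts the $j$th copy, or $\bot$ if this copy is discarded. We may draw these values in advance, for all $j$ up to a sufficiently large bound. They are independent, and each equals $\bot$ with probability $\delta$ and any given node with probability $(1-\delta)/n$.

Let $N_t(g)$ be the number of copies of $g$ created before iteration $t$. For a basis $B$, let
\[
w_t(B)=\sum_{g\text{ violates }B}N_t(g),
\]
and let $\lambda_t(B)$ be the number of these copies that were discarded. We call $B$ \emph{light} in iteration $t$ if $w_t(B)\le17dn$.

\begin{lemma}\label{lem:loss}
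Let $\cL$ be the event that $\lambda_t(B)\le2\delta w_t(B)+\delta dn$ for all bases $B$ and all $t\le T$. Then $\Pr[\neg\cL]\le e^{-n^{1/3}}$.
\end{lemma}
\begin{proof}
Fix $B$ and follow the copies that violate $B$ as they arrive. Each is discarded with probability $\delta$, independently of the past. Let $\lambda$ be the number of discarded copies among the first $w$. Since $1+(e-1)\delta\le e^{2\delta}$, the process $e^{\lambda-2\delta w}$ is a nonnegative supermartingale that starts at $1$. The probability that it ever exceeds $e^{\delta dn}$ is thus at most $e^{-\delta dn}$. There are at most $(|H|+1)^d$ bases and $\delta n\ge n^{2/5}$, so a union bound gives the claim.
\end{proof}

The next three subsections show that many bases $B_u$ are light, that the limit $k$ is often sufficient for a light basis, and that the elements of an optimal basis therefore spread quickly.

\subsection{Light bases}

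We cannot apply Lemma~\ref{lem:sampling} directly to $S_v$, because the copies created in an iteration depend on where earlier copies landed. We will show that this dependence is negligible on average over all nodes. For this we need a concentration bound that does not depend on the number of copies, which we derive from the following inequality.

\begin{theorem}[Carlen, Lieb and Loss {\cite[Theorem 1.1]{CLL06}}]\label{th:cll}
Let $\sigma$ be a uniformly random permutation of $\{1,\dots,n\}$, and let $\varphi_1,\dots,\varphi_n$ be nonnegative functions on $\{1,\dots,n\}$. Then
\[
\E\Big[\prod_v\varphi_v(\sigma(v))\Big]\le\prod_v\E\big[\varphi_v(\sigma(v))^2\big]^{1/2}.
\]
\end{theorem}

This inequality is known to yield concentration bounds for permutations (see, e.g., \cite{Ebe16}). We use the following version for balls and bins.

\begin{lemma}\label{lem:bins}
Send finitely many labeled balls to independent, uniformly random nodes, and let $Y_v$ be the set of balls at $v$. For any functions $\psi_v$ with values in $[0,1]$ and any $\eta>0$, the average $Z=\frac1n\sum_v\psi_v(Y_v)$ satisfies $\Pr[Z>\E[Z]+\eta]\le e^{-\eta^2n}$.
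\end{lemma}
\begin{proof}
We first show, by induction on the number of balls, that all nonnegative functions $\varphi_v$ satisfy $\E[\prod_v\varphi_v(Y_v)]\le\prod_v\E[\varphi_v(Y_v)^2]^{1/2}$. Without balls this is trivial. Otherwise, pick a ball $b$, condition on the sets $Y'_v=Y_v\setminus\{b\}$, and send $b$ to the node $v$ with $\sigma(v)=1$. By Theorem~\ref{th:cll}, the conditional expectation of the product is at most $\prod_v\tilde\varphi_v(Y'_v)$, where
\[
\tilde\varphi_v(Y)^2=\tfrac1n\varphi_v(Y\cup\{b\})^2+(1-\tfrac1n)\varphi_v(Y)^2 .
\]
Since $\E[\tilde\varphi_v(Y_v')^2]=\E[\varphi_v(Y_v)^2]$, the induction hypothesis for the $\tilde\varphi_v$ completes the step.

Now take $\varphi_v=\exp(2\eta(\psi_v-\E[\psi_v(Y_v)]))$. Hoeffding's lemma gives $\E[\varphi_v(Y_v)^2]\le e^{2\eta^2}$. Hence $\E[e^{2\eta n(Z-\E[Z])}]\le e^{\eta^2n}$, and the Markov inequality gives the claim.
\end{proof}

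\begin{lemma}\label{lem:light}
W.h.p., in every iteration at least $n/2$ nodes $v$ have a light basis $B_v$.
\end{lemma}
\begin{proof}
Let $D_0$ be the set of originals that are not discarded. For $s\ge1$, let $D_s$ be the set of copies created in iteration $s$ that are not discarded, so $|D_s|=O(nW)$. Let $S_v^s$ be the set $S_v$ after the arrival of $D_s$, and let $S_v^{-1}=\emptyset$. Given $D_s$ and everything before its arrival, the copies in $D_s$ go to independent, uniformly random nodes. For the analysis only, let $R_s$ be an independent sample that contains each copy in $D_s$ independently with probability $1/n$.

We consider $|H|+1$ indicator functions of a set $S\subseteq H$. For $g\in H$, let $\psi_g(S)$ indicate that $g$ violates $S$. Let $\psi_*(S)$ indicate that more than $8dn$ copies in $D_0$ violate $S$. All of them are fixed once $D_0$ is. For any such function $\psi$ and any $X\subseteq H$, let
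\[
\Psi_s(X)=\frac1n\sum_{v}\psi(S_v^s\cup X).
\]
For fixed $s\ge0$, $\psi$ and $X$, Lemma~\ref{lem:bins} shows that
\begin{equation}\label{eq:step}
\Psi_s(X)\le\E_{R_s}[\Psi_{s-1}(X\cup R_s)]+n^{-1/3}
\end{equation}
fails with probability at most $e^{-n^{1/3}}$. There are only $e^{O(n^{1/4}\log n)}$ triples $(s,\psi,X)$ with $s<T$ and $|X|\le n^{1/4}$. So w.h.p.\ \eqref{eq:step} holds for all of them, and $\cL$ holds as well. Fix such an execution and an iteration $t$. From now on, only the samples $R_s$ are random.

Let $X_s=R_{s+1}\cup\dots\cup R_{t-1}$. For $s\ge0$, the expected size of $X_s$ is $O(WT)=O(n^{1/5}\log n)$. By the Chernoff bounds, its size exceeds $n^{1/4}$ with probability at most $n^{-1/3}$. Thus \eqref{eq:step} implies $\E[\Psi_s(X_s)]\le\E[\Psi_{s-1}(X_{s-1})]+2n^{-1/3}$. Applying this for $s=t-1,\dots,0$ gives
\begin{equation}\label{eq:ghost}
\frac1n\sum_v\psi(S_v^{t-1})\le\E[\psi(R)]+2Tn^{-1/3},\qquad\text{where } R=R_0\cup\dots\cup R_{t-1}.
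\end{equation}
Lemma~\ref{lem:sampling} applies to $R$, with $D=D_0\cup\dots\cup D_{t-1}$.

First take $\psi=\psi_*$. By Lemma~\ref{lem:sampling} and the Markov inequality, the right side of \eqref{eq:ghost} is at most $1/8+o(1)$. So for at most $n/4$ nodes, $S_v^{t-1}$ has more than $8dn$ violators in $D_0$.

Next, sum \eqref{eq:ghost} over the $O(nWT)$ copies in $D\setminus D_0$, using $\psi_g$ for a copy of $g$. On average over $v$, the number of these copies that violate $S_v^{t-1}$ is at most
\[
dn+O(nWT^2n^{-1/3})\le2dn,
\]
because $WT^2=O(n^{3/10}\log^2n)$. So this number exceeds $8dn$ for at most $n/4$ nodes.

For the remaining nodes, Lemma~\ref{lem:basic}(a) gives $w_t(B_v)-\lambda_t(B_v)\le16dn$. Together with $\cL$, this yields $w_t(B_v)\le(16+\delta)dn/(1-2\delta)\le17dn$.
\end{proof}

\subsection{Congestion}

Fix an optimal basis $B^*$. We call its elements \emph{special} and all other elements \emph{ordinary}. The \emph{transcript} at some moment of the run consists of
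\begin{itemize}
\item all values $\omega(h,j)$ for the special elements $h$, including those not used yet,
\item all bases $B_v$ computed so far and the nodes contacted in all tests so far, and
\item the elements forwarded in each step so far.
\end{itemize}
The transcript determines the numbers $N_t(g)$ up to the current iteration, and hence which bases are light. It also determines where each special element is fresh. We call a transcript $\cT$ \emph{safe} if $\Pr[\neg\cL\mid\cT]\le\delta$. By the Markov inequality and Lemma~\ref{lem:loss}, the transcript before a given test is unsafe with probability at most $e^{-n^{1/3}}/\delta$. Thus w.h.p.\ the transcripts before all $CnT$ tests are safe.

\begin{lemma}\label{lem:congestion}
Let $\cT$ be a safe transcript just before a test of node $v$ in iteration $t$, and let $B$ be a basis that is light in this iteration. Given $\cT$, with probability at least $1/2$, at most $k$ elements of $F_v$ violate $B$.
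\end{lemma}
\begin{proof}
For an ordinary element $g$ and $j\le N_t(g)$, say that the copy $(g,j)$ is \emph{waiting} if $\omega(g,j)=v$ and $v$ has not forwarded $g$ since this copy arrived. Every ordinary element of $F_v$ has a waiting copy. We claim that
\begin{equation}\label{eq:switch}
\Pr[(g,j)\text{ is waiting}\mid\cT]\le\frac1{\delta n}\Pr[\omega(g,j)=\bot\mid\cT].
\end{equation}
Take any outcome of the random choices in which the transcript is $\cT$ and $(g,j)$ is waiting. Change $\omega(g,j)$ to $\bot$ and keep all other choices. We show by induction over the steps that the transcript does not change, and that the stored sets change only in that $g$ may be missing from $S_v$ or $F_v$.

The two executions are identical until the copy arrives. From then on, in the original execution, $g$ is fresh at $v$ and is not forwarded by $v$. By line~\ref{line:basis}, it therefore belongs to none of the bases that $v$ computes in this period. By Lemma~\ref{lem:basic}(c), its absence changes neither $B_v$ nor $B_v\cap F_v$. In the tests of $v$, the element $g$ is never among the first $k$ fresh violators, so its absence does not change what is forwarded there either. Hence all nodes create the same copies, with the same numbers, and all copies other than $(g,j)$ have the same fate as before. This completes the induction.

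The change is injective and multiplies the probability of an outcome by $\delta n/(1-\delta)$, which proves \eqref{eq:switch}.

Let $U$ be the number of ordinary elements of $F_v$ that violate $B$. Summing \eqref{eq:switch} over all copies of ordinary violators of $B$ gives $\E[U\mid\cT]\le\E[\lambda_t(B)\mid\cT]/(\delta n)$. Since $B$ is light, $\lambda_t(B)\le35\delta dn$ if $\cL$ holds, and $\lambda_t(B)\le17dn$ in any case. Since $\cT$ is safe, it follows that $\E[U\mid\cT]\le52d$. So $U\le104d$ with probability at least $1/2$. There are at most $d$ special elements, and $k=105d$.
\end{proof}

\subsection{Spreading an optimal basis}

Let $n_0=\lfloor n/32\rfloor$ and $N^*=\lceil4n\ln n\rceil+1$. We call a run \emph{regular} if the following holds for every special element $h$:
\begin{enumerate}
\item[(i)] For every $N\le N^*$ and $m=\min\{N,n_0\}$, the values $\omega(h,N-m+1),\dots,\omega(h,N)$ include at least $m/2$ different nodes.
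\item[(ii)] The values $\omega(h,1),\dots,\omega(h,N^*)$ include all nodes.
\end{enumerate}

\begin{lemma}\label{lem:regular}
For every fixed initial placement of $H$, a run is regular with probability $1-O(d\delta)$.
\end{lemma}
\begin{proof}
Fix $h$ and $N$, and inspect the $m$ values in (i) in order. Given the previous ones, each value is $\bot$ or a repetition with probability at most $q=\delta+m/n\le1/16$. Fixing the initial placement does not affect this bound, because $\omega(h,1)$ can only be inspected first. The probability of more than $m/2$ such values is at most
\[
2^mq^{\lfloor m/2\rfloor+1}\le4(\delta+m/n)2^{-m}.
\]
The sum of these bounds over $N\le N^*$ is $O(\delta+1/n+N^*2^{-n_0})=O(\delta)$. Condition (ii) fails with probability at most $ne^{-4(1-\delta)\ln n}\le n^{-2}$. A union bound over the special elements completes the proof.
\end{proof}

Consider an iteration $t$. A special element $h$ is \emph{active} if $N_t(h)<N^*$. Let $A_h$ be the set of nodes at which $h$ is fresh when the iteration begins. Let $z_h$ be the fraction of these nodes that forward $h$ in this iteration, with $z_h=0$ if $A_h=\emptyset$. The iteration is \emph{successful} if $\sum_{h\text{ active}}z_h\ge1/2$.

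\begin{lemma}\label{lem:success}
In a regular run, $|A_h|\ge\min\{N_t(h),n_0\}/4$ whenever $h$ is active in iteration $t$. Moreover, there are only $O(d\log n/\log C)$ successful iterations, where the constant does not depend on $\alpha$.
\end{lemma}
\begin{proof}
Let $m=\min\{N_t(h),n_0\}$. By (i), the last $m$ copies of $h$ created before iteration $t$ were accepted by at least $m/2$ different nodes. If $h$ is no longer fresh at one of these nodes, then the node has forwarded $h$ after accepting such a copy. The $C$ copies created in this way are also among the last $m$. This can happen for at most $m/C\le m/4$ nodes, so $|A_h|\ge m/4$.

For the second claim, we use the potential
\[
\Phi(N)=\int_1^N\frac{\mathrm{d}x}{\min\{x,n_0\}},
\]
which satisfies $\Phi(N^*)\le\ln n_0+N^*/n_0=O(\log n)$. If $h$ is active, then $N_{t+1}(h)\ge N_t(h)+Cz_hm/4$. Since $\min\{N_t(h)+y,n_0\}\le m+y$ for $y\ge0$, we get
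\[
\Phi(N_{t+1}(h))-\Phi(N_t(h))\ge\int_0^{Cz_hm/4}\frac{\mathrm{d}y}{m+y}=\ln(1+Cz_h/4)\ge z_h\ln(1+C/4),
\]
where the last step uses concavity. Sum this over all iterations in which $h$ is active, except for the last one. It follows that the values $z_h$ over all iterations in which $h$ is active add up to at most $1+\Phi(N^*)/\ln(1+C/4)=O(\log n/\log C)$. Summing over the at most $d$ special elements gives the claim.
\end{proof}

It remains to show that many iterations are successful as long as few nodes know an optimal basis.

\begin{lemma}\label{lem:run}
W.h.p., a run is irregular or ends with at least $n/4$ nodes satisfying $f(S_v)=f(H)$.
\end{lemma}
\begin{proof}
Call a node $u$ \emph{useful} in an iteration if $B_u$ is light and not optimal. Call an iteration \emph{wasted} if the run is regular, at least $n/4$ nodes are useful, the transcripts before all tests of the iteration are safe, and the iteration is not successful. Whether an iteration is wasted is determined by the transcript at its end. We first show that, given any transcript at the start of an iteration,
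\begin{equation}\label{eq:wasted}
\Pr[\text{the iteration is wasted}]\le e^{1/2-C/32}.
\end{equation}
For each useful node $u$, let $h(u)$ be the first special element that violates $B_u$. It exists by Lemma~\ref{lem:basic}(b). In a regular run $h(u)$ is active, because by (ii) an inactive special element belongs to $S_u$. Let $p_h$ be the fraction of all nodes $u$ that are useful and have $h(u)=h$.

We assign a score $\xi\in[0,1]$ to each test. If the testing node $v$ contacts a useful node $u$ and forwards $h(u)$ in this test, then $\xi=1/|A_{h(u)}|$. Otherwise $\xi=0$. Let $\mu$ be the expectation of $\xi$ given the transcript before the test. The choice of $u$ is independent of this transcript and of $F_v$. So if the transcript is safe, Lemma~\ref{lem:congestion} gives
\begin{equation}\label{eq:drift}
\mu\ge\sum_{h\in B^*\cap F_v}\frac{p_h}{2|A_h|}.
\end{equation}
Since $e^{-\xi}\le1-\xi/2$ on $[0,1]$, the conditional expectation of $e^{\mu/2-\xi}$ is at most $1$. Hence the product of these terms over all tests of the iteration also has expectation at most $1$.

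Suppose that the iteration is wasted. A node forwards an element at most once per iteration, so $\sum\xi\le\sum_{h\text{ active}}z_h<1/2$. Also, every active $h$ stays fresh during all $C$ tests of at least half of the nodes in $A_h$, and $A_h\ne\emptyset$ by Lemma~\ref{lem:success}. So \eqref{eq:drift} gives
\[
\sum\mu\ge\sum_{h\text{ active}}C\cdot\frac{|A_h|}2\cdot\frac{p_h}{2|A_h|}=\frac C4\sum_{h\text{ active}}p_h\ge\frac C{16}.
\]
The product is then at least $e^{C/32-1/2}$, and \eqref{eq:wasted} follows from the Markov inequality.

By \eqref{eq:wasted} and $C\ge128$, the probability of at least $T/2$ wasted iterations is at most
\[
2^Te^{(1/2-C/32)T/2}\le e^{-CT/128}\le e^{-\alpha\ell/128}.
\]
Thus w.h.p.\ fewer than $T/2$ iterations are wasted, the transcripts before all tests are safe, and the conclusion of Lemma~\ref{lem:light} holds. Assume this, and assume that the run is regular. For large $\alpha$, Lemma~\ref{lem:success} allows fewer than $T/2$ successful iterations. So some iteration is neither wasted nor successful, which means that it has fewer than $n/4$ useful nodes. At least $n/2$ nodes have a light basis in this iteration, so at least $n/4$ nodes have an optimal one. Their sets $S_v$ only grow and therefore remain optimal.
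\end{proof}

\subsection{Termination}\label{sec:termination}

A single run may fail with probability $n^{-\Omega(1)}$, for example by discarding the original of a special element. The nodes therefore execute $r$ runs, for a sufficiently large constant $r$. Each run starts from the original input and uses new random choices. Given the initial placement, the runs are independent. By Lemma~\ref{lem:regular}, all of them are irregular with probability at most $(O(d\delta))^r=n^{-\Omega(r)}$. By Lemma~\ref{lem:run} and a union bound over the runs, w.h.p.\ some run ends with $f(S_v)=f(H)$ for at least $n/4$ nodes.

After the last run, each node selects the best of its $r$ final bases $B(S_v)$. In each of $T$ further iterations, it pulls the selected bases of $C$ random nodes. It then outputs the best basis it has seen and stops. If $n/4$ nodes have selected an optimal basis, the probability that some node misses all of them is at most $n(3/4)^{CT}\le n(3/4)^{\alpha\ell}$. The total number of rounds is $O(T)$, which completes the proof of Theorem~\ref{th:upper}.

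\section{Lower Bound for Linear Programs}\label{sec:lower}

We encode a path of $\Theta(d)$ pointers as a linear program and show that following each pointer takes about as long as a broadcast. Let
\[
p=\lfloor d/2\rfloor\qquad\text{and}\qquad\tau=\left\lfloor\frac{\log n}{4\log(W+1)}\right\rfloor .
\]
Since $W\le n^{1/10}$, we have $\tau=\Theta(\log n/\log(1+W))$. We assume $d\ge4$ until the end of the section and show that $(p-1)\tau$ rounds do not suffice.

\subsection{Encoding pointers}

Let $m\le n^2$ be an integer that we fix later, and write $[m]=\{1,\dots,m\}$. Functions $\pi_1,\dots,\pi_p:[m]\to[m]$ define a path by $a_0=1$ and $a_i=\pi_i(a_{i-1})$. Our program has nonnegative variables $x_1,y_1,\dots,x_p,y_p$, and we use the constants $x_0=y_0=1$. Following the standard lifting to a parabola, we represent the number $a$ by the point $(a,a^2)$. For all $i\in[p]$ and $j\in[m]$, the set $H$ contains the constraints
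\begin{align}
x_i&\ge\pi_i(j)-m\,(y_{i-1}-2jx_{i-1}+j^2),\label{eq:pointer}\\
y_i&\ge2jx_i-j^2.\label{eq:tangent}
\end{align}
We call \eqref{eq:pointer} the \emph{pointer} $(i,j)$. Each constraint is described by $O(\log n)$ bits. Let $f(G)$ be the lexicographically smallest nonnegative point $(x_1,y_1,\dots,x_p,y_p)$ that satisfies $G$. This rule does not depend on the functions $\pi_i$, so knowing it tells the nodes nothing about them.

\begin{lemma}\label{lem:lp}
$(H,f)$ is an LP-type problem of dimension at most $2p$, and $f(H)=(a_1,a_1^2,\dots,a_p,a_p^2)$.
\end{lemma}
\begin{proof}
Each constraint bounds one variable from below in terms of earlier variables. So $f(G)$ is obtained by setting each variable in turn to the maximum of $0$ and its lower bounds in $G$. Monotonicity is clear. A constraint violates $G$ exactly if the point $f(G)$ does not satisfy it, which gives locality. Keeping one constraint that attains the maximum for each positive variable preserves $f(G)$, so every basis has at most $2p$ elements.

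Now let $G=H$ and suppose that $(x_{i-1},y_{i-1})=(a_{i-1},a_{i-1}^2)$. The right side of \eqref{eq:pointer} is $\pi_i(j)-m(j-a_{i-1})^2$. This equals $a_i$ for $j=a_{i-1}$ and is at most $0$ otherwise, so $x_i=a_i$. The right side of \eqref{eq:tangent} is then $a_i^2-(j-a_i)^2$, so $y_i=a_i^2$.
\end{proof}

\subsection{Spread of influence}

We prove the bound in a stronger model. In every round, each node has $W$ independent, uniformly random \emph{contacts}. In the first half of the round, it sends a message to each of its contacts. In the second half, each contact returns an answer. Every message and answer may be empty or contain up to $W$ words, and all contacts are known to all nodes in advance. Any gossip algorithm with work $W$ can be run in this model, by using the $j$th contact for the $j$th operation of a round.

For a node $u$ and a period of $\tau$ rounds, the \emph{cone} of $u$ is built as follows. Start with the set $\{u\}$. In the first half of each round, add all contacts of the nodes in the set. In the second half, add all nodes that have a contact in the set. Thus a node outside the set receives messages only from nodes that were outside the set when they sent them.

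\begin{lemma}\label{lem:cone}
The cone of a fixed node for a fixed period has expected size at most $\sqrt n$.
\end{lemma}
\begin{proof}
The first half of a round increases the size of the set by a factor of at most $W+1$, say to $s$. It does not expose the contacts of the nodes that remain outside. Each of them therefore joins in the second half with probability at most $Ws/n$, which gives an expected size of at most $(W+1)s$. After $\tau$ rounds, the expected size is at most $(W+1)^{2\tau}\le\sqrt n$.
\end{proof}

\subsection{Following the path}

All messages of $(p-1)\tau$ rounds, including their lengths, can be encoded in $\Lambda=O(ndW^2\log^2n)$ bits. We set $m=100p^2\Lambda$. Then $m\le n^2$ and $|H|=2pm=O(nd^4W^2\log^2n)$.

Choose all values $\pi_i(j)$ independently and uniformly from $[m]$. Let $\rho$ consist of the random bits of the nodes, all contacts, and the initial location of each constraint, where a constraint is identified by its type and its indices $(i,j)$. Then $\rho$ is independent of the functions $\pi_i$. The \emph{input} $I_v$ of a node $v$ is the list of the values $\pi_i(j)$ of the pointers located at $v$.

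For $i\in[p]$, let $K_i$ consist of $\rho$, the numbers $a_1,\dots,a_{i-1}$ and all messages of the first $(i-1)\tau$ rounds. It determines the node $u_i$ that holds the pointer $(i,a_{i-1})$, and $a_i$ is a function of $K_i$ and $I_{u_i}$.

\emph{Given $K_i$, the inputs of the nodes are independent.} Indeed, they are independent given $\rho$. Fixing $a_1,\dots,a_{i-1}$ fixes the values of $i-1$ specific pointers. Once $\rho$ and the earlier messages are fixed, fixing a message restricts only the input of its sender. So we always condition on a product set.

For a random variable $A$ with values in $[m]$, let $\Delta(A\mid K)$ be the total variation distance between the distribution of $A$ given $K$ and the uniform distribution. This is a function of $K$. Let $\varepsilon_i=\E[\Delta(a_i\mid K_i)]$, so $\varepsilon_1=0$.

\begin{lemma}\label{lem:chase}
For $1\le i<p$, it holds that $\varepsilon_{i+1}\le\varepsilon_i+n^{-1/2}+\sqrt{\Lambda/m}$.
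\end{lemma}
\begin{proof}
Let $u=u_i$, and let $\Gamma$ be its cone for the rounds $(i-1)\tau+1,\dots,i\tau$. Let $M$ be the list of messages sent in these rounds by the nodes outside $\Gamma$. Let $Q$ consist of $K_i$, $M$ and the inputs of the nodes in $\Gamma\setminus\{u\}$.

By the construction of the cone, $Q$ is a function of $K_i$ and the inputs of the nodes other than $u$. Hence, given $Q$, the input $I_u$ has the same distribution as given $K_i$, and it is independent of the other inputs. On the other hand, $Q$ and $I_u$ suffice to compute $a_i$ and to simulate all nodes in $\Gamma$ up to round $i\tau$. So they determine $K_{i+1}$.

For $j\in[m]$, let $\Delta_j=1$ if the pointer $(i+1,j)$ is located in $\Gamma$, and let $\Delta_j=\Delta(\pi_{i+1}(j)\mid Q)$ otherwise. Each $\Delta_j$ is a function of $Q$ with values in $[0,1]$. We have
\begin{equation}\label{eq:chain}
\varepsilon_{i+1}\le\E[\Delta(a_{i+1}\mid Q,I_u)]\le\E[\Delta_{a_i}]\le\varepsilon_i+\E\Big[\frac1m\sum_{j}\Delta_j\Big].
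\end{equation}
The first inequality follows from the convexity of the total variation distance. The second holds because $a_{i+1}=\pi_{i+1}(a_i)$ and, given $Q$, the pointers outside $\Gamma$ are independent of $I_u$. For the third, condition on $Q$ and replace $a_i$ by a uniformly random index. This changes the expectation by at most $\Delta(a_i\mid Q)=\Delta(a_i\mid K_i)$.

It remains to bound the average in \eqref{eq:chain}. Let $J$ be the set of all $j$ for which the pointer $(i+1,j)$ is located outside $\Gamma$. The node $u$ is independent of the contacts, so $\E[|\Gamma|]\le\sqrt n$ by Lemma~\ref{lem:cone}. The locations of the pointers $(i+1,j)$ are uniform and independent of $\Gamma$. Hence the indices outside $J$ contribute at most $n^{-1/2}$.

For the indices in $J$, let $Q_0$ consist of $\rho$, $a_1,\dots,a_{i-1}$ and the inputs of the nodes in $\Gamma\setminus\{u\}$. It determines $J$, and given $Q_0$, the values $\pi_{i+1}(j)$ with $j\in J$ are independent and uniform. The rest of $Q$ consists of messages and can be encoded in $\Lambda$ bits. Let $\gamma_j$ be $\log m$ minus the entropy of the distribution of $\pi_{i+1}(j)$ given $Q$. By the subadditivity of entropy, $\E[\sum_{j\in J}\gamma_j]\le\Lambda$. Pinsker's inequality gives $\Delta_j^2\le\gamma_j$ for $j\in J$. By the Cauchy--Schwarz inequality, the indices in $J$ thus contribute at most $\sqrt{\Lambda/m}$.
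\end{proof}

By Lemma~\ref{lem:chase} and the choice of $m$, we have $\varepsilon_p\le pn^{-1/2}+1/10$. Let $v$ be the first node other than $u_p$. Its output after $(p-1)\tau$ rounds is a function of $K_p$ and $I_v$, so given $K_p$ it is independent of $a_p$. By Lemma~\ref{lem:lp}, a correct output contains $a_p$. The output is therefore correct with probability at most $1/m+\varepsilon_p<1/2$. By averaging, the same holds for some fixed choice of $\pi_1,\dots,\pi_p$.

Finally, for $d\le3$ take the single constraint $x_1\ge b$, with $b$ uniform in $\{1,2,3\}$. By Lemma~\ref{lem:cone}, with probability $1-o(1)$ some node lies outside the cone of its holder for the first $\tau$ rounds. The first such node guesses $b$ with probability at most $1/3$, so $\tau$ rounds do not suffice. This completes the proof of Theorem~\ref{th:lower}.

\section{Conclusion}

In the gossip model, an LP-type problem of constant dimension can be solved with the same work per round, and asymptotically in the same time, as a single broadcast. In dimension $d$, the time of $\Theta(d)$ broadcasts is necessary and sufficient once the work is at least $d^{1+\epsilon}$. Two questions remain open. For work close to $d$, our bounds differ by a factor of up to $O(\log d)$. Also, the instances in Theorem~\ref{th:lower} have $n\cdot\poly(d,W,\log n)$ elements, and we do not know whether the factor $d$ is unavoidable for $|H|=O(n\log n)$.

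\end{document}
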